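# A Short Proof that Concepts and Conjunctive Queries are Actively Learnable under $\mathcal{EL}^r$-Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funk, Jung, and Lutz proved that, under $\mathcal{EL}^r$-ontologies, membership and equivalence queries suffice to learn in polynomial time (1) $\mathcal{EL}$-concepts, (2) symmetry-free $\mathcal{ELI}$-concepts, and (3) chordal, symmetry-free conjunctive queries (CQs) of bounded arity. With a second, harder algorithm they removed the bound on the arity, provided that arbitrary CQs may serve as hypotheses. We give a short, self-contained proof of all these results using one algorithm. Unbounded arity becomes the easiest case, and it extends to a class of CQs that need not be chordal.

## 1 Introduction

A domain expert can often recognize the answers to a query without being able to write the query down. Exact learning [Angluin, 1988] asks whether the query can then be recovered by questioning the expert. For queries evaluated under an $\mathcal{EL}^r$-ontology, the central positive result is Theorem 1 of Funk, Jung, and Lutz [2021], a paper that we cite as FJL. Our purpose is to give a simpler proof of that theorem.

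The protocol is as follows. The learner is given an ontology $\mathcal O$, a finite signature $\Sigma$ that includes the symbols of $\mathcal O$, and the arity of a hidden query $q_T$ over $\Sigma$ from a class $\mathcal Q$. A *membership query* asks whether a tuple is an answer to $q_T$ on an ABox under $\mathcal O$. An *equivalence query* proposes a hypothesis from $\mathcal Q$. Unless it is equivalent to $q_T$ under $\mathcal O$, the learner receives a *counterexample*, that is, an ABox and a tuple on which the two disagree. With *CQ-equivalence queries*, the hypotheses and the output may be arbitrary CQs. The learner runs in *polynomial time* if the time it has spent is always polynomial in the sizes of $\mathcal O$, $\Sigma$, $q_T$, and the largest counterexample received.

Like FJL, we repeatedly take the product of finite versions of the universal models of the hypothesis and of a counterexample, and then refine this product into a small query from $\mathcal Q$. Two changes shorten the proof.

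First, we use a finite version of the universal model that keeps the depth of every element. A query can then have a spurious match only if it contains a local pattern that we call a *thin fork*. Chordality plays no role in this, and thin forks can be removed without touching the answer variables. Unbounded arity is therefore handled by omitting one rule from the algorithm for bounded arity. The second refinement procedure of FJL, which unravels two models inside their product and takes seven lemmas to analyze, is not needed.

Second, we describe every refinement step by unsatisfiable constraints on 2-colorings of the hypothesis. A step is correct because the target can be colored, and it makes progress because the hypothesis cannot. One termination argument covers all steps, and a parity argument replaces the case-by-case construction of a homomorphism into a doubled cycle.

The only result used without proof is that subsumption in $\mathcal{EL}^r$ is tractable. The appendix contains all proofs in full.

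**Related work.** Learning by products and minimization goes back to the ontology-free setting [ten Cate et al., 2013]. The outer loop of our algorithm is that of FJL, and Lemmas 5 and 6 are condensed versions of their arguments. Our rule Split is theirs with a different trigger. Twist is a variant of their cycle doubling, which has precursors in [Konev et al., 2016; ten Cate and Dalmau, 2021], and its analysis uses the balance criterion of Harary [1953]. Cut is in the spirit of frontier constructions for trees [ten Cate and Dalmau, 2021; Funk et al., 2022]. That forks and cycles cause the spurious matches in compact models is known from [Lutz et al., 2009]. The dissertation of Funk [2025] treats query learning under ontologies at length. Our step-by-step comparisons refer to FJL only.

## 2 Preliminaries

**Concepts and Ontologies.** *$\mathcal{EL}$-concepts* are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$, where $r$ is a role name. *$\mathcal{ELI}$-concepts* may also use $\exists r^-.C$. An *$\mathcal{EL}^r$-ontology* is a finite set of inclusions $C\sqsubseteq D$ and range restrictions $\exists r^-.\top\sqsubseteq C$, with $C,D$ $\mathcal{EL}$-concepts. The semantics is the usual one [Baader et al., 2017]. Given such an ontology $\mathcal O$ and $\mathcal{EL}$-concepts $C,D$, one can decide $\mathcal O\models C\sqsubseteq D$ in polynomial time [Baader et al., 2008].

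Fix $\mathcal O$ and $\Sigma$. Let $\Gamma$ consist of $\top$, the concept names in $\Sigma$, and all $\mathcal{EL}$-concepts that occur in $\mathcal O$, including subconcepts.

**CQs and Homomorphisms.** We use one kind of object for ABoxes, CQs, and models. A *structure* $B$ consists of

- a non-empty set of *elements*, whose number is denoted $|B|$;
- *edges* $r(a,b)$ with $r\in\Sigma$;
- a *label* $\ell(a)\subseteq\Gamma$ for each element $a$;
- a tuple of *answer elements*, possibly with repetitions.

A *homomorphism* $h:B\to B'$ preserves the edges and the answer tuple and satisfies $\ell(a)\subseteq\ell(h(a))$. We write $B\to B'$ if one exists. The *product* $B\times B'$ has pairs as elements, edges and answer tuple defined componentwise, and labels $\ell(a,a')=\ell(a)\cap\ell(a')$. Thus $q\to B\times B'$ iff $q\to B$ and $q\to B'$.

A CQ over $\Sigma$ is a finite structure whose elements are its variables and whose labels consist of concept names. Variables outside the answer tuple are *quantified*. An ABox with a tuple of individuals is a structure in the same way. An empty CQ or ABox is given one unlabeled element, which is harmless since domains are non-empty.

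Conversely, we read any finite structure as a CQ or ABox by attaching to each element $a$, for each $C\in\ell(a)$, a fresh copy of the directed tree that represents $C$. This polynomial translation is applied whenever a structure is passed to the oracle. It takes the place of a normal form for $\mathcal O$.

We write $B\subseteq_{\mathcal O}q$ if, in every model of $\mathcal O$, all answers to $B$ are answers to $q$. Equivalently, the answer tuple of $B$ is an answer to $q$ on the ABox $B$ under $\mathcal O$.

**Important Classes of CQs.** Paths and cycles ignore the direction of edges unless stated otherwise. A loop is a cycle of length one, and two edges between the same two elements form a cycle of length two. A *chord* of a cycle is an edge between two of its elements that are distinct and not consecutive. A *fork* is a pair of edges $r(y,x),r(z,x)$ where $y\ne z$ and $x$ is not an answer element. FJL consider the following classes.

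- $\mathrm{ELQ}$, the $\mathcal{EL}$-concepts. These are the unary CQs that are trees, rooted at the answer variable, with all edges pointing away from the root.
- $\mathrm{ELIQ}^{\mathrm{sf}}$, the $\mathcal{ELI}$-concepts with no subconcept $\exists r.(C\sqcap\exists r^-.D)$, $r$ a role name. These are the unary CQs that are trees and have no fork $r(y,x),r(z,x)$ in which $y$ is the parent of $x$.
- $\mathrm{CQ}^{\mathrm{csf}}$, the CQs that are chordal and symmetry-free. A CQ is *chordal* if all cycles of length at least four through a quantified variable have a chord. It is *symmetry-free* if each fork has an edge on a cycle or a loop at one of its three variables.
- $\mathrm{CQ}^{\mathrm{csf}}_w$, the members of $\mathrm{CQ}^{\mathrm{csf}}$ of arity at most $w$.

We add one class. Call an edge *thin* if no other edge joins its ends and its ends have no common neighbor, where an element with a loop counts as its own neighbor. In other words, the edge lies on no cycle of length at most three and has no loop at either end. A fork is *thin* if both its edges are. Let $\mathrm{CQ}^{\mathrm{tff}}$ be the class of CQs, of any arity, that are free of thin forks.

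Homomorphisms preserve common neighbors. They also keep parallel edges distinct unless they identify the ends, in which case the image is a loop. Hence:

$$\text{an edge that a homomorphism maps to a thin edge is itself thin.}\tag{T}$$

**Lemma 1.** *$\mathrm{CQ}^{\mathrm{csf}}$ consists of the chordal queries in $\mathrm{CQ}^{\mathrm{tff}}$.*

All these classes are defined by conditions on edges and answer tuples, and attaching directed trees does not affect the conditions. We may thus test them directly on finite structures.

**Universal Models.** A structure is *closed* if the following hold for all elements $a$, edges $r(a,b)$, and $C\in\Gamma$:

- (C1) if $\mathcal O\models\bigsqcap\ell(a)\sqsubseteq C$, then $C\in\ell(a)$;
- (C2) if $C\in\ell(b)$ and $\exists r.C\in\Gamma$, then $\exists r.C\in\ell(a)$;
- (C3) if $\exists r^-.\top\sqsubseteq C$ is in $\mathcal O$, then $C\in\ell(b)$.

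Adding concepts to labels as these conditions demand closes a finite structure in polynomial time and preserves equivalence under $\mathcal O$. Each condition concerns one label, or one edge and the labels of its ends. Closedness therefore survives deleting elements or edges, duplicating elements, and merging elements with equal labels. It is also preserved by products.

Let $C_r$ be the conjunction of all $C$ such that $\exists r^-.\top\sqsubseteq C$ is in $\mathcal O$. For $g=\exists r.C\in\Gamma$, put
$$t_g=\{D\in\Gamma\mid\mathcal O\models C\sqcap C_r\sqsubseteq D\}.$$
Let $B$ be finite and closed. Its *universal model* $U(B)$ extends $B$ recursively: for each element $u$ and each $g=\exists r.C\in\ell(u)$, add an element $ug$ with label $t_g$ and the edge $r(u,ug)$. The elements of $U(B)$ are thus *traces* $ag_1\cdots g_m$, with *root* $a\in B$ and *depth* $m\ge0$. The tree added below an element depends only on its label. The following is standard.

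**Lemma 2.** *For every finite structure $q$, $B\subseteq_{\mathcal O}q$ iff $q\to U(B)$. Moreover, $U(B)$ is closed.*

The *layered model* $L(B)$ arises from $U(B)$ by merging traces that have the same root, depth, and last symbol. Let $L_d(B)$ be its restriction to depth at most $d$. This structure is closed, has at most $|B|(1+d|\Gamma|)$ elements, and can be computed layer by layer in polynomial time.

Merging may give an element several predecessors. Our queries cannot take advantage of this.

**Lemma 3.** *Let $q\in\mathrm{CQ}^{\mathrm{tff}}\cup\mathrm{ELIQ}^{\mathrm{sf}}$, and let $h$ be a homomorphism from $q$ to $L(B)$ or to $U(B)$. Suppose that $h(x)$ has depth at least two, or has depth one and a root without loops. Then $x$ has at most one incoming edge.*

**Lemma 4.** *Let $q$ be a finite structure.*

1. *If $q\to U(B)$, then $q\to L_d(B)$ for all $d\ge|q|+|\Gamma|$.*
2. *If $q\in\mathrm{CQ}^{\mathrm{tff}}\cup\mathrm{ELIQ}^{\mathrm{sf}}$ and $q\to L(B)$, then $q\to U(B)$.*

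## 3 Learning under $\mathcal{EL}^r$-Ontologies

Points 1 to 3 below are the main theorem of FJL. Point 4 is a by-product of our proof and implies Point 3.

**Theorem 1.** *Under $\mathcal{EL}^r$-ontologies, the following are learnable in polynomial time:*

1. *$\mathrm{ELQ}$ and $\mathrm{ELIQ}^{\mathrm{sf}}$, with membership and equivalence queries;*
2. *$\mathrm{CQ}^{\mathrm{csf}}_w$ for each fixed $w\geq 0$, with membership and equivalence queries;*
3. *$\mathrm{CQ}^{\mathrm{csf}}$, with membership and CQ-equivalence queries;*
4. *$\mathrm{CQ}^{\mathrm{tff}}$, with membership and equivalence queries.*

From now on, $\mathcal Q$ is one of $\mathrm{ELQ}$, $\mathrm{ELIQ}^{\mathrm{sf}}$, $\mathrm{CQ}^{\mathrm{csf}}_w$, and $\mathrm{CQ}^{\mathrm{tff}}$. In each case $\mathcal Q\subseteq\mathrm{CQ}^{\mathrm{tff}}\cup\mathrm{ELIQ}^{\mathrm{sf}}$, so Lemmas 3 and 4 apply. The target $q_T\in\mathcal Q$ has arity $k$ and $n$ variables.

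### 3.1 Algorithm Overview

A finite structure $B$ is *positive* if $B\subseteq_{\mathcal O}q_T$. One membership query decides this. It is *minimal* if it is closed and positive, and no positive structure results from deleting an edge or a non-answer element with its edges. The subroutine $\mathsf{minimize}$ makes a closed positive structure minimal by performing such deletions as long as they preserve positivity. It never changes labels.

Let $B_\bot$ have a single element, which has label $\Gamma$, carries a loop for each role name in $\Sigma$, and fills all $k$ answer positions. It is closed and positive. The learner proceeds as follows.

> **Algorithm 1.**
>
> 1. Set $H:=\mathsf{refine}(B_\bot)$.
> 2. Pose $H$ as an equivalence query. If the answer is yes, return $H$.
> 3. Let $A$ be the counterexample, with the symbols outside $\Sigma$ removed, and close it.
> 4. Try $d=0,1,2,\dots$ until $P=L_d(H)\times L_d(A)$ is positive.
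> 5. Set $H:=\mathsf{refine}(P)$ and go to Step 2.

The subroutine $\mathsf{refine}$ turns a closed positive $P$ into a minimal $H\in\mathcal Q$ with $H\to P$. By Lemma 4, each hypothesis is then strictly more general than the previous one. The next two lemmas bound the size and the number of the hypotheses.

**Lemma 5.** *Let $B$ be minimal, $q$ positive, and $h:q\to U(B)$. Then every element of $B$ is the root of some $h(x)$, and every edge of $B$ is the image of an edge of $q$. In particular, taking $q=q_T$ gives $|B|\le n$.*

**Lemma 6.** *Let $H_1,H_2,\dots$ be minimal structures with $H_i\subseteq_{\mathcal O}H_{i+1}$ and $H_{i+1}\not\subseteq_{\mathcal O}H_i$ for all $i$. Then the sequence has length $O(n^2|\Gamma|^2)$.*

### 3.2 The refine Subroutine

Let $B$ be minimal, with answer tuple $(b_1,\dots,b_k)$. A *constraint* on an edge $r(a,b)$ specifies which pairs of *colors* $(i,j)\in\{0,1\}^2$ the edge admits for $a$ and $b$. An unconstrained edge admits all four pairs. Given constraints and a tuple $\bar c\in\{0,1\}^k$, the *lift* $B^{\bar c}$ has

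- the elements $(a,0)$ and $(a,1)$, both labeled $\ell(a)$, for each $a\in B$;
- the edge $r((a,i),(b,j))$ whenever $r(a,b)$ is an edge of $B$ that admits $(i,j)$;
- the answer tuple $((b_1,c_1),\dots,(b_k,c_k))$.

Lifts are closed. Each of the following rules picks a witness of $B\notin\mathcal Q$ and places constraints on it.

**Split** (for $\mathrm{CQ}^{\mathrm{tff}}$ and $\mathrm{CQ}^{\mathrm{csf}}_w$). Pick a thin fork $r(a,b),r(a',b)$. The first edge requires $b$ to have color 0, and the second requires it to have color 1. Use $\bar c=(0,\dots,0)$.

**Twist** (for $\mathrm{ELQ}$, $\mathrm{ELIQ}^{\mathrm{sf}}$, and $\mathrm{CQ}^{\mathrm{csf}}_w$). Pick a cycle and an edge $e$ on it. For $\mathrm{CQ}^{\mathrm{csf}}_w$, the cycle must be chordless and of length at least four, and some end of $e$ must not be an answer element. The edge $e$ requires different colors at its ends, and the other edges of the cycle require equal colors. Try all $\bar c\in\{0,1\}^k$.

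**Cut** (for $\mathrm{ELIQ}^{\mathrm{sf}}$). If $B$ is a tree, pick a path of distinct elements $a_0,\dots,a_m$ that starts at the answer element and ends in a fork $r(a_{m-2},a_{m-1}),r(a_m,a_{m-1})$. For $0<i<m$, the $i$-th edge requires that $a_i$ has color 0 if $a_{i-1}$ does. The last edge requires $a_{m-1}$ to have color 1. Use $\bar c=(0)$.

In all three cases, by inspection:

$$\text{no coloring of }B\text{ meets all constraints and gives the answer tuple the colors }\bar c.\tag{N}$$

The target, in contrast, can be colored.

**Lemma 7.** *Whenever a rule for $\mathcal Q$ applies to a minimal structure, one of the lifts that it produces is positive.*

The subroutine $\mathsf{refine}(P)$ starts with $B:=\mathsf{minimize}(P)$. While a rule for $\mathcal Q$ applies, it finds a positive lift by membership queries and sets $B:=\mathsf{minimize}(B^{\bar c})$. It then returns $B$.

**Lemma 8.** *For closed positive $P$, $\mathsf{refine}(P)$ returns a minimal $H\in\mathcal Q$ with $H\to P$, in time polynomial in the sizes of $P$, $q_T$, $\mathcal O$, and $\Sigma$.*

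We include Cut because $\mathrm{ELIQ}^{\mathrm{sf}}$, taken literally, is not contained in $\mathrm{CQ}^{\mathrm{csf}}$, as witnessed by $\exists s.(\exists r^-.A_1\sqcap\exists r^-.A_2)$. If one reads $\mathrm{ELIQ}^{\mathrm{sf}}$ as the class of $\mathcal{ELI}$-concepts that lie in $\mathrm{CQ}^{\mathrm{csf}}$, the same proof works with Split in place of Cut.

### 3.3 Unbounded Arity

The only step that is exponential in the arity is the search for $\bar c$ in Twist. This rule serves only to make hypotheses acyclic or chordal, and Lemma 4 requires neither. For $\mathrm{CQ}^{\mathrm{tff}}$, the algorithm uses Split alone and is polynomial in $k$. By Lemma 1, it learns in particular every target from $\mathrm{CQ}^{\mathrm{csf}}$.

## 4 Conclusion

One algorithm yields all parts of the learnability theorem of FJL. For CQs, what it needs in order to cope with the ontology is the absence of thin forks, and cycles are removed only to keep hypotheses in the prescribed class. The argument does not settle the questions of FJL about all $\mathcal{ELI}$-concepts and all symmetry-free CQs, since both classes contain queries with thin forks.

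## A Proofs for Section 2

**Proof of Lemma 1.** An edge that is not thin lies on a cycle or has a loop at one end. So every query without thin forks is symmetry-free.

Conversely, suppose that a chordal query has a thin fork. Its three variables have no loops. If one of its edges were on a cycle, a shortest such cycle would have length at least four and contain a quantified variable. It would have a chord, giving a shorter cycle through the same edge. So neither edge is on a cycle, and the query is not symmetry-free. ∎

**Proof of Lemma 2.** The new elements and edges satisfy (C1) and (C3) by the definition of $t_g$. For (C2), consider an edge $r(u,ug)$ with $g=\exists r.C\in\ell(u)$, and let $D\in t_g$ with $\exists r.D\in\Gamma$. Then $\mathcal O\models\exists r.C\sqsubseteq\exists r.D$, so $\exists r.D\in\ell(u)$ by (C1). Thus $U(B)$ is closed.

View $U(B)$ as an interpretation, using its edges and the concept names in its labels. By induction on $C\in\Gamma$, an element satisfies $C$ iff $C$ is in its label. The cases of $\top$ and conjunction use (C1). The case of $g=\exists r.C$ uses (C2) in one direction and the successor $ug$ in the other. By (C1) and (C3), $U(B)$ is therefore a model of $\mathcal O$, and its answer tuple is an answer to $B$. Hence $B\subseteq_{\mathcal O}q$ implies $q\to U(B)$.

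Conversely, take any model of $\mathcal O$ and label each element with the concepts from $\Gamma$ that it satisfies. A homomorphism from $B$ to this model extends to $U(B)$ by induction on depth. For $g=\exists r.C$, send $ug$ to an $r$-successor of the image of $u$ that satisfies $C$. This successor also satisfies $C_r$, and thus all of $t_g$. Hence $q\to U(B)$ implies $B\subseteq_{\mathcal O}q$. ∎

**Proof of Lemma 3.** The quotient map $U(B)\to L(B)$ preserves roots and depths, so it suffices to treat $L(B)$. We use two properties of $L(B)$:

- an edge with an end of positive depth preserves the root and increases the depth by one;
- all edges into a given element of positive depth have the same role name.

Let $q\in\mathrm{CQ}^{\mathrm{tff}}$. We claim that every edge $r(u,h(x))$ is thin. The two properties exclude parallel edges. A common neighbor $v$ of $u$ and $h(x)$ has a depth of the same parity as $u$. Since $u$ and $v$ are neighbors, both have depth zero. Then both are the root of $h(x)$, so $h(x)$ has depth one and its root has a loop, contrary to assumption. This proves the claim. As $x$ is quantified, two edges into $x$ would now form a thin fork by (T).

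Let $q\in\mathrm{ELIQ}^{\mathrm{sf}}$. We show, going down the tree $q$, that if $h(x)$ has positive depth, then $x$ has exactly one incoming edge, and it comes from the parent of $x$. Such an $x$ is not the answer variable, so it has a parent $y$. If the edge between them pointed to $y$, then $h(y)$ would have positive depth and $y$ would violate the induction hypothesis. So the edge is some $r(y,x)$. Any other edge into $x$ has the same role name and would create a forbidden fork. ∎

**Proof of Lemma 4.** For Point 1, consider a connected component of $q$ and its image in $U(B)$. If the image meets $B$, all its elements have depth less than $|q|$. Otherwise the component has no answer element, and the image lies fewer than $|q|$ levels below its topmost trace, which ends in some $g$. A shortest trace ending in $g$ repeats no symbol, so it has depth at most $|\Gamma|$. It has the same label and the same tree below it, and we move the image there. After doing this for all components, compose with the quotient map.

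For Point 2, let $h:q\to L(B)$. We choose a trace $f(x)$ in each class $h(x)$, in order of increasing depth. Classes of depth at most one are singletons. Let $h(x)$ have depth at least two and last symbol $g$. If $x$ has no incoming edge, choose $f(x)$ arbitrarily. Otherwise it has exactly one, $r(y,x)$, by Lemma 3. Then $g$ is in the label of $h(y)$, which is the label of $f(y)$, and we put $f(x)=f(y)g$. The map $f$ preserves labels, the answer tuple, and the edges into each element. So it is a homomorphism to $U(B)$. ∎

## B Proofs for Section 3.1

**Proof of Lemma 5.** An element that is not the root of any $h(x)$ is neither an answer element nor the only element of $B$. Delete such an element, or an edge of $B$ outside the image of $h$. The result $B^-$ is closed. Since labels are unchanged, $h$ is a homomorphism to $U(B^-)$. Lemma 2 gives $B^-\subseteq_{\mathcal O}q\subseteq_{\mathcal O}q_T$, contradicting minimality. ∎

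**Proof of Lemma 6.** Let $\gamma=|\Gamma|$. For labels $t,t'$ that satisfy (C1), write $t\succeq t'$ if every model of $\mathcal O$ with an instance of $\bigsqcap t$ has an instance of $\bigsqcap t'$. We first show that strictly descending chains in this preorder have length $O(\gamma^2)$.

Apply Lemma 2 to one-element structures with empty answer tuple. It shows that $t\succeq t'$ implies either $t\supseteq t'$, or $t\succeq t_g\succeq t'$ for some $g\in\Gamma$. In a strictly descending chain $s_1\succ s_2\succ\cdots$, each $g$ accounts for at most two steps. Indeed, using it in steps $i$ and $j\ge i+2$ would give $s_{i+1}\succ s_j\succeq t_g\succeq s_{i+1}$. All other steps are proper inclusions, and at most $\gamma$ of these can be consecutive. The bound follows.

By Lemma 2, there are homomorphisms $h_i:H_{i+1}\to U(H_i)$. By Lemma 5, $|H_i|\le|H_{i+1}|\le n$. It thus suffices to show that each stretch of the sequence on which $|H_i|$ is constant has length $O(n\gamma^2)$.

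On such a stretch, sending $a$ to the root of $h_i(a)$ is a bijection by Lemma 5. Rename the elements so that it is the identity. Then $h_i$ maps each edge to a loop or to an edge between different trees, and hence to an edge of $H_i$. So $h_i$ fixes the ends of all edges, and it also fixes the answer elements. By Lemma 5 again, all structures in the stretch have the same edges and the same answer tuple.

Let $\ell_i$ be the labeling of $H_i$. If $a$ is an answer element or lies on an edge, then $\ell_i(a)\supseteq\ell_{i+1}(a)$. Any other $a$ is a Boolean component by itself, and $\ell_i(a)\succeq\ell_{i+1}(a)$. In each step, this relation is strict for some $a$, since otherwise $H_i$ and $H_{i+1}$ would be equivalent. Each of the at most $n$ elements allows $O(\gamma^2)$ strict steps. ∎

## C Proofs for Section 3.2

**Proof of Lemma 7.** Fix $h:q_T\to U(B)$. By the root and depth of a variable $x$ we mean those of $h(x)$. Call a coloring $\chi$ of the variables with 0 and 1 *good* if

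- (G1) each edge that is mapped to an edge of $B$ meets the constraint of that edge, and
- (G2) each other edge has ends of equal color.

Given a good coloring, replace the root $a$ of each trace $h(x)$ by $(a,\chi(x))$. This is a homomorphism from $q_T$ to $U(B^{\bar c})$, where $\bar c$ lists the colors of the answer variables. Then $B^{\bar c}$ is positive by Lemma 2. It remains to find a good coloring, which for Split and Cut must give color 0 to the answer variables.

*Split.* Give a variable of depth zero color 1 if it has an incoming edge mapped to $r(a',b)$, and color 0 otherwise. Variables mapped to $b$ are quantified, so the answer variables get color 0. No variable has incoming edges mapped to both $r(a,b)$ and $r(a',b)$, since by (T) they would form a thin fork in $q_T\in\mathrm{CQ}^{\mathrm{tff}}$. This gives (G1).

In order of increasing depth, give each remaining variable the color of its predecessors, or 0 if it has none. This is well defined. If its root is $b$, it has at most one predecessor by Lemma 3, because $b$ has no loop. Otherwise all its predecessors have color 0. This gives (G2).

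*Cut.* Give a variable $x$ of depth zero color 0 if $h$ maps the path from the answer variable to $x$ to one of the sequences $a_0,\dots,a_i$, and color 1 otherwise. The answer variable gets color 0.

Consider an edge mapped to the $i$-th edge of the chosen path, with ends $x,y$ such that $h(x)=a_{i-1}$, $h(y)=a_i$, and $\chi(x)=0$. The path to $x$ is mapped to $a_0,\dots,a_{i-1}$, so it avoids $y$. Hence $y$ is a child of $x$ and has color 0. For $i=m$ this situation cannot occur, because the path to $y$ would end in a fork that $\mathrm{ELIQ}^{\mathrm{sf}}$ forbids. This gives (G1). Since $B$ has no loops, Lemma 3 lets the remaining variables inherit their colors as for Split, which gives (G2).

*Twist.* Suppose that some edges of a graph are marked and that every cycle has an even number of marked edges. Propagating colors along a spanning forest then yields a coloring that changes exactly across the marked edges. If $\mathcal Q$ is $\mathrm{ELQ}$ or $\mathrm{ELIQ}^{\mathrm{sf}}$, then $q_T$ has no cycles, and marking the edges mapped to $e$ yields a good coloring.

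Now let $\mathcal Q=\mathrm{CQ}^{\mathrm{csf}}_w$. Let $Z$ be the chosen cycle and $a,b$ the ends of $e$. Let $G$ be the subgraph of $q_T$ induced by the variables whose root lies on $Z$. Mark an edge if one end is mapped to $a$ and the other to $b$.

Suppose that some cycle of $G$ has an odd number of marked edges, and take a shortest one. Its length is at least three, since loops are unmarked and parallel edges are marked alike. It has no chord, since a chord would divide it into two shorter cycles, one of them odd. It contains a quantified variable, since $a$ or $b$ is not an answer element. By chordality it is a triangle $x,y,z$, say with $h(x)=a$ and $h(y)=b$.

As a neighbor of both $a$ and $b$, the element $h(z)$ has depth zero, and so it lies on $Z$. Since $Z$ is chordless and has length at least four, $h(z)\in\{a,b\}$. But then exactly two edges of the triangle are marked, a contradiction.

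We can thus color $G$ so that the color changes exactly across the marked edges. Give all other variables color 0. Every edge mapped to a constrained edge lies in $G$ and is marked iff it is mapped to $e$, so (G1) holds. An edge not mapped into $B$ is unmarked and its ends have the same root, so (G2) holds. ∎

**Proof of Lemma 8.** By Lemma 7, every iteration can be carried out. Consider one that leads from $B$ to $B'=\mathsf{minimize}(B^{\bar c})$. Forgetting colors is a homomorphism $B'\to B$, so all structures computed map to $P$. By Lemma 5, this homomorphism is surjective on elements and on edges. If it were injective, the colors of the unique preimages would form a coloring of $B$ that contradicts (N). Hence $|B|<|B'|\le n$, and there are fewer than $n$ iterations.

Minimization takes polynomial time. Each iteration tests one lift or, for Twist, $2^k$ lifts with $k$ bounded by a constant. Witnesses for the rules can be found in polynomial time. This needs comment only for a chordless cycle of length at least four through a non-answer element $b$. To find one, try all pairs of distinct, non-adjacent neighbors $a,a'$ of $b$. For each pair, look for a shortest path from $a$ to $a'$ that avoids $b$ and its other neighbors.

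Finally, suppose that no rule applies to $B$. Then $B\in\mathcal Q$ holds by definition for $\mathrm{CQ}^{\mathrm{tff}}$, and by Lemma 1 for $\mathrm{CQ}^{\mathrm{csf}}_w$. In the other two cases $B$ has no cycles. Take $h:q_T\to U(B)$. By Lemma 5, each $a\in B$ is the root of some $h(x)$. The roots along the path from the answer variable to $x$ yield a walk in $B$ from the answer element to $a$. So $B$ is a tree. For $\mathrm{ELQ}$ these walks are directed, so $B\in\mathrm{ELQ}$. For $\mathrm{ELIQ}^{\mathrm{sf}}$, the tree has no forbidden fork because Cut does not apply. ∎

## D Proof of Theorem 1

By Lemma 8, the first hypothesis of Algorithm 1 is minimal and belongs to $\mathcal Q$. Consider a round that starts with such a hypothesis $H$ and receives a counterexample $A$. Step 3 does not affect the answers to queries over $\Sigma$. Since $H\subseteq_{\mathcal O}q_T$, we must have
$$A\subseteq_{\mathcal O}q_T\qquad\text{and}\qquad A\not\subseteq_{\mathcal O}H.$$

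By Lemma 2, $q_T$ maps to both $U(H)$ and $U(A)$. By Point 1 of Lemma 4, it maps to $L_d(H)\times L_d(A)$ for $d=n+|\Gamma|$. So Step 4 stops at some $d\le n+|\Gamma|$, with a closed positive structure $P$ of polynomial size.

By Lemma 8, $H'=\mathsf{refine}(P)$ is minimal, belongs to $\mathcal Q$, and maps to $P$. It therefore maps to $L(H)$ and to $L(A)$. Point 2 of Lemma 4 and Lemma 2 give
$$H\subseteq_{\mathcal O}H'\qquad\text{and}\qquad A\subseteq_{\mathcal O}H'.$$
Since $A\not\subseteq_{\mathcal O}H$, it follows that $H'\not\subseteq_{\mathcal O}H$.

By Lemma 6, the oracle answers yes after $O(n^2|\Gamma|^2)$ rounds. Each round takes time polynomial in the sizes of $q_T$, $\mathcal O$, $\Sigma$, and the counterexample of that round, and all hypotheses belong to $\mathcal Q$. This proves Points 1, 2, and 4. Point 3 follows from Point 4 because $\mathrm{CQ}^{\mathrm{csf}}\subseteq\mathrm{CQ}^{\mathrm{tff}}$ by Lemma 1. ∎
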